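\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\defeq}{\mathrel{\mathop:}=}
\newcommand{\grad}{\nabla}
\newcommand{\hess}{\nabla^2}
\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\cXs}{\mathcal{X}_{\text{stuck}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
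\newtheorem{assumption}{Assumption}
\renewcommand\theassumption{A\arabic{assumption}}

\begin{document}

\title{\textbf{How to Escape Saddle Points by Cauchy--Schwarz}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Jin, Ge, Netrapalli, Kakade and Jordan that perturbed gradient descent finds an $\epsilon$-second-order stationary point at the classical rate $1/\epsilon^2$, up to a factor that grows like $\log^4 d$ in the dimension $d$. The proof covers their algorithm with their parameters, and all constants are explicit.

Earlier proofs compare two runs of gradient descent with a quadratic model and control the accumulated error by induction. We replace this step by one application of the Cauchy--Schwarz inequality: the rate at which two runs separate can fall only as much as the Hessian between them changes. With retuned parameters, the same proof lowers $\log^4 d$ to $\log^2 d$.
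\end{abstract}

\section{Introduction}

Gradient descent on a function $f:\R^d\to\R$, with step size $\eta>0$, repeatedly applies the map
\begin{equation*}
G(\x) \defeq \x-\eta\grad f(\x).
\end{equation*}
A few lines show that it reaches a point of small gradient in a number of steps that does not depend on $d$. When $f$ is non-convex, however, that point may be a saddle. \citet{jin2017} proved that an occasional random perturbation removes this difficulty at polylogarithmic cost.

Their key idea is geometric. Start two runs near a saddle point, offset along a direction of negative curvature. If neither run lowers $f$ appreciably, then both stay near the saddle, where the distance between them grows exponentially. The initial offset must therefore have been tiny, so the bad starting points form a thin set.

Later work reduced the claim that both runs stay near the saddle to one line. The exponential growth has remained the technical step. The Hessians met along the way need not commute and need not have a spectral gap, so the offset can rotate away from its initial direction. This suggests a question: \textbf{Can we prove that the two runs separate without tracking the direction in which they do so?}

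We show that it is enough to track one number, the ratio of consecutive distances between the runs. For a quadratic function this ratio never decreases. In general, its total decrease is at most a multiple of the length of the two paths, and a run that makes little progress has a short path.

\subsection{Our Contributions}

\begin{itemize}
\item We prove the main theorem of \citet[Theorem 3]{jin2017}, with its original parameters and stopping rule, and with the explicit constant $c_{\max}=1/4$ (Theorem~\ref{thm:main}). Only elementary calculus, linear algebra and probability are assumed.
\item The exponential growth follows from a single telescoping inequality (Lemma~\ref{lem:growth}). We do not decompose the iterates into eigenspaces or compare them with a quadratic model, so there is no remainder term to estimate.
\item The simpler argument is also sharper. For the same algorithm with other parameters, it gives two logarithmic factors in place of four (Theorem~\ref{thm:sharp}).
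\end{itemize}

\subsection{Related Work}\label{sec:related}

Table~\ref{tab:main} compares our proof with the two closest ones. We group the relevant literature by technique.

\begin{table}[t]
\centering
{\small\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lllc}
\toprule
\textbf{Analysis} & \textbf{Why runs stay close} & \textbf{Why runs separate} & \textbf{Overhead}\\
\midrule
\citet{jin2017} & eigenspace induction & two coupled recursions & $\log^4 d$\\
\citet{jin2021} & improve or localize & expansion, induction on remainder & $\log^4 d$\\
\textbf{This Work} & improve or localize & one telescoping inequality & $\log^2 d$\\
\bottomrule
\end{tabular}}
\caption{Analyses of perturbed gradient descent. The last overhead is that of Theorem~\ref{thm:sharp}.}
\label{tab:main}
\end{table}

\medskip\noindent\textbf{Coupling-based:}
The algorithm, the stuck region, and the plan of bounding its volume through its width are due to \citet{jin2017}, and we keep all three. \citet{jin2018} formulated the ``improve or localize'' principle, which is our Eq.~\eqref{eq:length}. The simplest earlier proof known to us is that of \citet[Section 5 of the arXiv version]{jin2021}, which applies this principle to a close variant of the algorithm. With $\mH$ the Hessian at the saddle, it expands the difference of the two runs as
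\begin{equation*}
\bv_t=(\I-\eta\mH)^t\bv_0-\eta\sum_{s<t}(\I-\eta\mH)^{t-1-s}\Delta_s\bv_s,
\end{equation*}
where $\Delta_s$ is the deviation from $\mH$ of the average Hessian at step $s$. An induction over the whole history then shows that the remainder is at most half of the first term. The same scheme appears in later work on stochastic methods \citep{chen2021,li2022}. Over $T$ steps it needs $\eta T\max_s\norm{\Delta_s}$ to be small. We remove the expansion, the induction and this requirement. It is the requirement that costs the two extra logarithms.

\medskip\noindent\textbf{Power-method-based:}
\citet{xu2018}, \citet{allenzhu2018} and \citet{zhang2021} use gradients to simulate a power method for the Hessian at a fixed point, and then step along the direction found. With acceleration, this approach reaches the rate $\epsilon^{-7/4}$ with a single factor of $\log d$. These bounds are better than ours, but they concern different algorithms.

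\medskip\noindent\textbf{Log-convexity-based:}
For a fixed symmetric matrix $\A$, it is classical that $\norm{\A^{t+1}\bv}/\norm{\A^t\bv}$ is nondecreasing in $t$. In continuous time, the logarithmic convexity method of \citet{agmon1967} uses the same principle to bound solutions of evolution equations from below. Lemma~\ref{lem:growth} is an elementary discrete version for varying matrices. Our contribution is to combine it with the path length of gradient descent, which to our knowledge has not been done in the analysis of saddle points.

\section{Preliminaries}

This section fixes notation and recalls the basic descent inequality.

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\lambda_{\min}(\cdot)$ for the least eigenvalue, and $\ball_\x(r)$ for the closed ball of radius $r$ around $\x$. Logarithms are natural. The $t$-fold iterate of $G$ is $G^t$. The infimum $f^\star$ of $f$ is assumed finite, and $D\defeq f(\x_0)-f^\star$ is the gap at the initial point $\x_0$.

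\subsection{Gradient Descent}

The following assumption is in force throughout.

\begin{assumption}\label{as:smooth}
The function $f$ is twice differentiable, and there are $\ell,\rho>0$ such that for all $\x,\y$,
\begin{equation*}
\norm{\grad f(\x)-\grad f(\y)}\le\ell\norm{\x-\y},\qquad
\norm{\hess f(\x)-\hess f(\y)}\le\rho\norm{\x-\y}.
\end{equation*}
\end{assumption}

Integrating the gradient along a segment gives
\begin{equation}\label{eq:taylor}
f(\y)\le f(\x)+\la\grad f(\x),\y-\x\ra+\frac{\ell}{2}\norm{\y-\x}^2.
\end{equation}
For $\eta\le1/\ell$, the choice $\y=G(\x)$ yields the descent inequality
\begin{equation}\label{eq:descent}
f(\x)-f(G(\x))\ \ge\ \frac{\eta}{2}\norm{\grad f(\x)}^2\ =\ \frac{1}{2\eta}\norm{G(\x)-\x}^2.
\end{equation}
Our target is the following notion, which goes back to \citet{nesterov2006}.

\begin{definition}
A point $\x$ is an \textbf{$\epsilon$-second-order stationary point} if $\norm{\grad f(\x)}\le\epsilon$ and $\lambda_{\min}(\hess f(\x))\ge-\sqrt{\rho\epsilon}$.
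\end{definition}

\section{Main Result}

Algorithm~\ref{algo:PGD} takes gradient steps while the gradient is large. Otherwise it runs a \emph{test}: it perturbs the current point, takes $T$ steps, and halts unless $f$ has dropped by at least $F$. This is Algorithm~2 of \citet{jin2017}, with the steps of each test grouped together. Our $g,F,T$ are their $g_{\text{thres}},f_{\text{thres}},t_{\text{thres}}$, the last rounded up to an integer. An iteration means one application of $G$.

\begin{algorithm}[t]
\caption{Perturbed Gradient Descent, with parameters $\eta,r,g,F,T$}\label{algo:PGD}
\begin{algorithmic}
\STATE $\x\leftarrow\x_0$
\LOOP
\IF{$\norm{\grad f(\x)}\le g$}
\STATE $\tx\leftarrow\x$, and draw $\xi$ uniformly from $\ball_0(r)$, independently of the past
\STATE $\x\leftarrow G^T(\tx+\xi)$
\IF{$f(\x)>f(\tx)-F$}
\STATE \textbf{return} $\tx$
\ENDIF
\ENDIF
\STATE $\x\leftarrow G(\x)$
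\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\citealp[Theorem 3]{jin2017}}, with explicit constants]\label{thm:main}
Let $f$ satisfy \ref{as:smooth}, and let $\delta>0$, $0<\epsilon\le\ell^2/\rho$, $\Delta_f\ge f(\x_0)-f^\star$ and $0<c\le1/4$. Set $\chi=3\max\{\log\frac{d\ell\Delta_f}{c\epsilon^2\delta},4\}$ and
\begin{equation*}
\eta=\frac c\ell,\qquad
r=\frac{\sqrt c\,\epsilon}{\chi^2\ell},\qquad
g=\frac{\sqrt c\,\epsilon}{\chi^2},\qquad
F=\frac{c}{\chi^3}\sqrt{\frac{\epsilon^3}{\rho}},\qquad
T=\left\lceil\frac{\chi\ell}{c^2\sqrt{\rho\epsilon}}\right\rceil.
\end{equation*}
Then the output of Algorithm~\ref{algo:PGD} is an $\epsilon$-second-order stationary point with probability at least $1-\delta$, and the number of iterations is always at most
\begin{equation*}
\frac{2\chi^4}{c^3}\cdot\frac{\ell(f(\x_0)-f^\star)}{\epsilon^2}+T.
\end{equation*}
\end{theorem}

Up to the factor $2$, the first term is the quantity that \citet{jin2017} obtain and, for constant $c$, write as
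\begin{equation*}
O\left(\frac{\ell(f(\x_0)-f^\star)}{\epsilon^2}\log^4\left(\frac{d\ell\Delta_f}{\epsilon^2\delta}\right)\right).
\end{equation*}
The term $T$ counts the final test, which their statement omits. It is at most the first term whenever $f(\x_0)-f^\star\ge F$. It cannot be dropped in general, because every run takes at least $T$ iterations, even one started at a global minimum.

\subsection{Parameters with Fewer Logarithmic Factors}

Our proof tolerates a much larger threshold $F$, so that each test which does not halt makes more progress.

\begin{theorem}\label{thm:sharp}
Let $f,\delta,\epsilon,\Delta_f$ be as in Theorem~\ref{thm:main}. Set $\iota=10\max\{\log\frac{d\ell\Delta_f}{\epsilon^2\delta},6\}$ and
\begin{equation*}
\eta=\frac1\ell,\qquad
r=\frac{\epsilon}{100\iota\ell},\qquad
g=\epsilon,\qquad
F=\frac1{50\iota}\sqrt{\frac{\epsilon^3}{\rho}},\qquad
T=\left\lceil\frac{\iota\ell}{\sqrt{\rho\epsilon}}\right\rceil.
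\end{equation*}
Then the output of Algorithm~\ref{algo:PGD} is an $\epsilon$-second-order stationary point with probability at least $1-\delta$, and the number of iterations is always at most $100\iota^2\ell(f(\x_0)-f^\star)/\epsilon^2+T$.
\end{theorem}

\section{Proof Sketch for Theorem \ref{thm:main}}

This section outlines the argument. Appendix~\ref{app:main} gives the complete proof and does not rely on the outline.

\subsection{Progress from Gradient Steps and Tests}

Every pass through the loop, except the last, lowers $f$ by a definite amount per iteration. This bounds the running time. The output is wrong only if a test halts at a point $\tx$ whose Hessian has an eigenvalue below $-\gamma$, where $\gamma=\sqrt{\rho\epsilon}$. A test halts exactly when $\tx+\xi$ lies in the \textbf{stuck region}
\begin{equation}\label{eq:stuck}
\cXs\defeq\{\bu\in\ball_{\tx}(r):\ f(G^T(\bu))>f(\tx)-F\}.
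\end{equation}
So it suffices to show that this region is thin along the corresponding eigenvector $\e$.

\subsection{Main Lemma: Stuck Runs Separate Quickly}

Take two stuck points that differ by a multiple of $\e$. The difference of their runs obeys $\bv_{t+1}=\A_t\bv_t$, where $\A_t$ is $\I$ minus $\eta$ times the average Hessian between the runs. Since $\A_{t-1}$ is symmetric, Cauchy--Schwarz gives $\norm{\bv_t}^2\le\norm{\bv_{t-1}}\norm{\A_{t-1}\bv_t}$, and hence
\begin{equation*}
\frac{\norm{\bv_{t+1}}}{\norm{\bv_t}}\ \ge\ \frac{\norm{\bv_t}}{\norm{\bv_{t-1}}}-\norm{\A_t-\A_{t-1}}.
\end{equation*}
At $\tx$, the direction $\e$ is stretched by a factor of at least $1+\eta\gamma$. The losses add up to at most $\eta\rho$ times the average length of the two paths, and stuck paths have length at most $\gamma/(2\rho)$. Thus the runs separate by a factor of at least $1+\eta\gamma/2$ at every step. They end within $\gamma/\rho$ of each other, so they began exponentially close.

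\section{Conclusion}

The improve-or-localize inequality bounds the length of a stuck path, and not only its distance from the saddle. Length controls the total variation of the Hessian, and by symmetry this is enough to make two runs separate. Our argument uses exact gradients and no momentum. Noise makes paths long, and momentum makes the update matrices non-symmetric. It would be interesting to find an equally simple, almost monotone quantity in those settings.

\appendix

\section{Detailed Proof of Main Theorem}\label{app:main}

We first deduce the theorem from a bound on the probability of getting stuck, and then prove that bound. Our units of curvature and distance are
\begin{equation*}
\gamma\defeq\sqrt{\rho\epsilon},\qquad S\defeq\sqrt{\epsilon/\rho},\qquad\text{so that}\qquad \rho S=\gamma,\qquad\gamma S=\epsilon.
\end{equation*}
The hypothesis $\epsilon\le\ell^2/\rho$ gives $\gamma\le\ell$ and $\epsilon/\ell\le S$. The lemmas below hold for all positive parameters, with $T$ an integer, that satisfy
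\begin{equation}\label{eq:cond}
\eta\le\frac1\ell,\qquad g\le\epsilon,\qquad
gr+\frac{\ell r^2}{2}\le F\le\frac{\epsilon S}{3},\qquad
r+2\sqrt{\eta TF}\le\frac S2.
\end{equation}
We call $\tx$ a \emph{saddle} if $\norm{\grad f(\tx)}\le g$ and $\hess f(\tx)$ has a unit eigenvector $\e$ with eigenvalue at most $-\gamma$.

\subsection{General Framework}

The main lemma is the following. Its proof is in Section~\ref{sec:mainlemma}.

\begin{lemma}[Saddle]\label{lem:saddle}
A test at a saddle halts the algorithm with probability at most
\begin{equation*}
p\defeq\frac{dS}{2r}\exp\left(-\tfrac25\eta\gamma T\right).
\end{equation*}
\end{lemma}

\begin{lemma}[Counting]\label{lem:count}
Algorithm~\ref{algo:PGD} halts within $D\cdot\max\{\frac{2}{\eta g^2},\frac{T+1}{F}\}+T$ iterations. Its output fails to be an $\epsilon$-second-order stationary point with probability at most $pD/F$.
\end{lemma}

\begin{proof}
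By Eq.~\eqref{eq:descent}, a pass through the loop without a test lowers $f$ by at least $\eta g^2/2$ in one iteration. A pass with a test that does not halt lowers $f$ by at least $F$ in $T+1$ iterations. These decreases sum to at most $D$, and the halting test takes $T$ iterations. This proves the first claim.

Since $g\le\epsilon$, a wrong output must be a saddle. At a saddle $\tx$, choose the sign of $\e$ so that $\la\grad f(\tx),\e\ra\le0$. Taylor's theorem gives
\begin{equation*}
f^\star\le f(\tx+S\e)\le f(\tx)-\frac{\gamma S^2}{2}+\frac{\rho S^3}{6}=f(\tx)-\frac{\epsilon S}{3}\le f(\tx)-F.
\end{equation*}
The $k$-th test takes place at a point with $f(\tx)\le f(\x_0)-(k-1)F$, so this point can be a saddle only if $k\le D/F$. Apply Lemma~\ref{lem:saddle} conditionally on the past for each such $k$, and take a union bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
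We substitute the parameters into Lemma~\ref{lem:count}. Note that $\chi\ge12$, and hence $T+1\le2\chi\ell/(c^2\gamma)$.

\emph{Conditions.} Clearly $\eta\le1/\ell$, $g\le\epsilon$ and $F=c\epsilon S/\chi^3\le\epsilon S/3$. The rest of Eq.~\eqref{eq:cond} holds because
\begin{equation*}
gr+\frac{\ell r^2}2=\frac{3c\epsilon^2}{2\chi^4\ell}\le\frac{3F}{2\chi}\le F,
\qquad
r+2\sqrt{\eta TF}\le\frac{S}{\chi^2}+\frac{2\sqrt2\,S}{\chi}\le\frac S2.
\end{equation*}

\emph{Iterations.} Both $2/(\eta g^2)=2\chi^4\ell/(c^2\epsilon^2)$ and $(T+1)/F$ are at most $2\chi^4\ell/(c^3\epsilon^2)$.

\emph{Failure probability.} Put $y\defeq\chi/(4c)\ge\chi$. Then $\eta\gamma T\ge4y$ and $\chi^5/(2\sqrt c)=(4c)^{9/2}y^5\le y^5$. The definition of $\chi$ gives $d\ell D/(c\epsilon^2)\le\delta e^{y/3}$. Therefore
\begin{equation*}
\frac{pD}{F}=\frac{d\ell D}{c\epsilon^2}\cdot\frac{\chi^5}{2\sqrt c}\cdot e^{-2\eta\gamma T/5}
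\le\delta\,y^5e^{y/3-8y/5}\le\delta\left(ye^{-y/4}\right)^5\le\delta,
\end{equation*}
where the last step uses $y\ge12$.
\end{proof}

\subsection{Main Lemma: The Stuck Region Is Small}\label{sec:mainlemma}

Fix a saddle $\tx$ with eigenvector $\e$. The test at $\tx$ halts exactly when $\tx+\xi$ lies in the set $\cXs$ of Eq.~\eqref{eq:stuck}. This set is relatively open in $\ball_{\tx}(r)$, hence measurable.

\begin{lemma}[Width]\label{lem:width}
If $\bu_0,\w_0\in\cXs$ and $\w_0-\bu_0$ is a multiple of $\e$, then
\begin{equation*}
\norm{\w_0-\bu_0}\le\omega\defeq S\exp\left(-\tfrac25\eta\gamma T\right).
\end{equation*}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:saddle}]
Let $V$ be the $(d-1)$-dimensional volume of the central section of $\ball_{\tx}(r)$ orthogonal to $\e$, with $V=1$ if $d=1$. By Lemma~\ref{lem:width}, each line parallel to $\e$ meets $\cXs$ in a set of diameter at most $\omega$. By Fubini's theorem, $\cXs$ has volume at most $\omega V$. The ball contains the two cones over this section with apexes $\tx\pm r\e$, so its volume is at least $2rV/d$. The ratio of the two volumes is at most $d\omega/(2r)=p$.
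\end{proof}

\subsection{Bounding the Width by Cauchy--Schwarz}

It remains to prove Lemma~\ref{lem:width}. We use one fact about symmetric matrices.

\begin{lemma}[Growth]\label{lem:growth}
Let $\A_{-1},\A_0,\dots,\A_{T-1}$ be symmetric matrices. Suppose that $\A_{-1}\bv_0=a\bv_0$, and that $\bv_{t+1}=\A_t\bv_t$ for $0\le t<T$. If $q\defeq a-\sum_{t=0}^{T-1}\norm{\A_t-\A_{t-1}}$ is positive, then $\norm{\bv_T}\ge q^T\norm{\bv_0}$.
\end{lemma}

\begin{proof}
We may assume $\bv_0\ne0$. Put $\bv_{-1}\defeq\bv_0/a$, so that the recursion also holds for $t=-1$. For $0\le t<T$, symmetry and Cauchy--Schwarz give
\begin{equation*}
\norm{\bv_t}^2=\la\A_{t-1}\bv_{t-1},\bv_t\ra=\la\bv_{t-1},\A_{t-1}\bv_t\ra
\le\norm{\bv_{t-1}}\Big(\norm{\bv_{t+1}}+\norm{\A_t-\A_{t-1}}\norm{\bv_t}\Big).
\end{equation*}
Dividing by $\norm{\bv_{t-1}}\norm{\bv_t}$, we obtain
\begin{equation*}
\frac{\norm{\bv_{t+1}}}{\norm{\bv_t}}\ge\frac{\norm{\bv_t}}{\norm{\bv_{t-1}}}-\norm{\A_t-\A_{t-1}}.
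\end{equation*}
The first ratio is $\norm{\bv_0}/\norm{\bv_{-1}}=a$. By telescoping, each later ratio in turn is at least $q>0$, which also shows that we never divide by zero. Multiplying these $T$ ratios proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
Let $\bu_t=G^t(\bu_0)$ and $\w_t=G^t(\w_0)$, and begin both paths at $\bu_{-1}=\w_{-1}\defeq\tx$.

\emph{Stuck paths are short.} By Eqs.~\eqref{eq:taylor} and~\eqref{eq:cond}, we have $f(\bu_0)\le f(\tx)+gr+\ell r^2/2\le f(\tx)+F$. Since $\bu_0$ is stuck, it follows that $f(\bu_0)-f(\bu_T)\le2F$. Cauchy--Schwarz and Eq.~\eqref{eq:descent} now give
\begin{equation}\label{eq:length}
\sum_{t=0}^{T}\norm{\bu_t-\bu_{t-1}}
\le r+\Big(T\sum_{t=1}^T\norm{\bu_t-\bu_{t-1}}^2\Big)^{1/2}
\le r+\sqrt{T\cdot2\eta\cdot2F}\le\frac S2.
\end{equation}
The same bound holds for $\{\w_t\}$. In particular, $\norm{\w_T-\bu_T}\le S$.

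\emph{Short paths separate.} For $-1\le t<T$, define the symmetric matrix
\begin{equation*}
\A_t\defeq\I-\eta\int_0^1\hess f\big((1-s)\bu_t+s\w_t\big)\,\mathrm{d}s.
\end{equation*}
For $t\ge0$ let $\bv_t\defeq\w_t-\bu_t$. The fundamental theorem of calculus gives $\bv_{t+1}=\A_t\bv_t$. Since $\A_{-1}=\I-\eta\hess f(\tx)$ and $\bv_0$ is a multiple of $\e$, we have $\A_{-1}\bv_0=a\bv_0$ with $a\ge1+\eta\gamma$. By the Lipschitz property of the Hessian and Eq.~\eqref{eq:length},
\begin{equation*}
\sum_{t=0}^{T-1}\norm{\A_t-\A_{t-1}}
\le\frac{\eta\rho}{2}\sum_{t=0}^{T-1}\Big(\norm{\bu_t-\bu_{t-1}}+\norm{\w_t-\w_{t-1}}\Big)
\le\frac{\eta\rho S}{2}=\frac{\eta\gamma}{2}.
\end{equation*}
Lemma~\ref{lem:growth} therefore yields
\begin{equation*}
S\ge\norm{\bv_T}\ge(1+\eta\gamma/2)^T\norm{\bv_0}\ge\exp\left(\tfrac25\eta\gamma T\right)\norm{\bv_0}.
\end{equation*}
The last step uses $\eta\gamma\le1$ and the concavity bound $\log(1+x/2)\ge x\log\frac32\ge\frac25x$ on $[0,1]$.
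\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Improving the Logarithmic Factors}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We again substitute into Lemma~\ref{lem:count}. Here $\iota\ge60$, $r\le S/(100\iota)$, $F=\epsilon S/(50\iota)$ and $T+1\le2\iota\ell/\gamma$.

\emph{Conditions.} Clearly $\eta\le1/\ell$, $g\le\epsilon$ and $F\le\epsilon S/3$. Since $\ell r\le\epsilon$ and $\eta TF\le S^2/25$, we also have
\begin{equation*}
gr+\frac{\ell r^2}{2}\le2\epsilon r\le F,\qquad
r+2\sqrt{\eta TF}\le\frac{S}{100}+\frac{2S}{5}\le\frac S2.
\end{equation*}

\emph{Iterations.} Both $2/(\eta g^2)=2\ell/\epsilon^2$ and $(T+1)/F$ are at most $100\iota^2\ell/\epsilon^2$.

\emph{Failure probability.} We have $\eta\gamma T\ge\iota$ and $d\ell D/\epsilon^2\le\delta e^{\iota/10}$. Hence
\begin{equation*}
\frac{pD}{F}=2500\,\iota^2\cdot\frac{d\ell D}{\epsilon^2}\cdot e^{-2\eta\gamma T/5}
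\le\delta\left(50\iota\,e^{-3\iota/20}\right)^2\le\delta,
\end{equation*}
because $50\iota e^{-3\iota/20}$ is decreasing for $\iota\ge60$ and $3000e^{-9}<1$.
\end{proof}

\end{document}
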